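# Positional Knapsack with arbitrary attention: a quasi-polynomial approximation scheme and matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Positional Knapsack Problem in which an item of value $v$ placed at position $h$ gains $v\,g(h)$. Here $g$ is an arbitrary non-negative step function given in the input, and gaps between items are allowed. For every fixed $\varepsilon>0$, we give a deterministic $(1-\varepsilon)$-approximation that runs in time $N^{O(\log N)}$ on inputs of length $N$. Nevertheless, the problem has no Polynomial-Time Approximation Scheme (PTAS) under the Exponential Time Hypothesis (ETH): no polynomial-time algorithm achieves a constant ratio above $10/11$. Under Gap-ETH, the exponent $\log N$ is optimal up to a constant factor for small fixed $\varepsilon$. If the positive values of $g$ lie within a fixed factor $\Gamma\ge2$ of each other, our algorithm is a PTAS with running time $N^{O(\log\Gamma)}$ for fixed $\varepsilon$. This dependence on $\Gamma$ is also optimal under Gap-ETH.

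*Keywords:* Approximation Algorithms; Knapsack; QPTAS; Exponential Time Hypothesis

## 1. Introduction

The revenue of an advertisement is commonly modeled as its value multiplied by the attention that its position receives. Pedrosa, da Silva and Schouery [19] applied this model to ads of different heights in a banner of height $L$. In their Positional Knapsack Problem (PKP), the attention at distance $h$ from the top is $L-h$. Attention, however, need not be linear or even decreasing. It can rise beside a headline, or at a popular moment of a broadcast. We ask how well the problem can be approximated when the attention curve is arbitrary, and call this the General Positional Knapsack Problem (GPKP).

Formally, an instance of GPKP has an integer capacity $L$, items $I=\{1,\dots,n\}$ with rational values $v_i>0$ and integer sizes $s_i>0$, and an *attention function* $g:\{0,\dots,L-1\}\to\mathbb Q_{\ge0}$. The function is given by listing the first position and the value of each of its steps. A solution is a set $S\subseteq I$ with integer positions $h_i$ such that the intervals $[h_i,h_i+s_i)$, for $i\in S$, are pairwise disjoint and contained in $[0,L)$. Item $i$ gains $G_i=v_i\,g(h_i)$, and the goal is to maximize the total gain. We write OPT for the optimum and $N$ for the input length.

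PKP is NP-hard and has a fully polynomial-time approximation scheme, which relies on packing items in order of efficiency $v_i/s_i$ [19]. Its authors later gave a PTAS for item-dependent functions that are non-increasing and satisfy a continuity condition [8]. Non-increasing gains also arise in incremental knapsack problems. Aouad and Segev [2] gave a PTAS for the version with a common function. Faenza et al. [10] gave a quasi-polynomial-time approximation scheme (QPTAS) for item-dependent functions. These results all use monotonicity. Arbitrary item-dependent functions lead to weighted job interval selection, which is APX-hard [20] and has a $1/2$-approximation when positions are listed explicitly [4]. We know of no earlier approximation scheme or constant-factor hardness for a single arbitrary function.

The instance of Table 1 shows what changes. It has $L=6$ and two items, with $(s_1,v_1)=(3,6)$ and $(s_2,v_2)=(2,2)$. Packing by efficiency gains $14$. An optimal solution places item 2 at position 0, leaves a gap, and places item 1 at position 3, which gains $26$.

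| $h$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $g(h)$ | 1 | 1 | 1 | 4 | 1 | 1 |

Table 1: An attention function with one peak.

Gaps never help when $g$ is non-increasing. For general $g$ they must be allowed, since otherwise deciding whether $\mathrm{OPT}>0$ already encodes Subset Sum.

Let $\kappa$ be the number of intervals $[2^j,2^{j+1})$, with $j\in\mathbb Z$, that contain a value of $g$. The *contrast* of $g$ is the ratio between its largest and smallest positive values. Contrast $\Gamma$ implies $\kappa\le\log_2\Gamma+2$.

**Theorem 1.** *For every $0<\varepsilon<1$, GPKP has a deterministic $(1-\varepsilon)$-approximation with running time*
$$n^{O(\min\{\kappa,\ \log n\}/\varepsilon^7)}\,N^{O(1)}.$$
*In particular, GPKP has a QPTAS, and it has a PTAS on instances of bounded contrast.*

A QPTAS is often taken as a sign that a PTAS exists. For GPKP, that would contradict ETH.

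**Theorem 2.** *Assume ETH. For every $0<\eta<1/11$, GPKP has no $(10/11+\eta)$-approximation with running time $N^{O((\log N)^{1-\eta})}$.*

Under the gap version of ETH, both terms of the minimum in Theorem 1 have the right order.

**Theorem 3.** *Assume Gap-ETH. There are constants $\varepsilon_0,\gamma>0$ such that:*

*(a) GPKP has no $(1-\varepsilon_0)$-approximation with running time $O(N^{\gamma\log N})$;*

*(b) for every sufficiently large fixed $\Gamma$, instances of contrast at most $\Gamma$ have no $(1-\varepsilon_0)$-approximation with running time $O(N^{\gamma\log\Gamma})$;*

*(c) there is no approximation scheme with running time $f(\varepsilon)N^{O(1)}$, for any function $f$, even if $1\le g\le2$.*

Theorem 2 and parts (a) and (b) hold even when all numbers are written in unary, and whether or not gaps are allowed. We do not determine the best ratio attainable in polynomial time.

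Similar quasi-polynomial thresholds are known for free games [1] and for finding a best approximate Nash equilibrium [5], where they come from birthday repetition. Here the cause is that an attention curve can tell apart about $\kappa\log n$ kinds of items, for $\kappa$ up to $\log n$. Section 3 constructs that many kinds and uses one for each clause of a formula. Section 4 gives a dynamic program that handles $K$ kinds in time single-exponential in $K$. Section 5 shows that $O(\kappa\log n)$ kinds always suffice for fixed $\varepsilon$, and Section 6 reduces $\kappa$ to $O(\log n)$.

## 2. Preliminaries

Logarithms have base 2 unless indicated. We assume that $n\ge2$ and that $s_i\le L$ for every $i$. Let $G_{\max}$ be the largest gain of a solution with one item. It is computable in polynomial time, and $G_{\max}\le\mathrm{OPT}\le nG_{\max}$. We assume $G_{\max}>0$.

A *breakpoint* is the first position of a step of $g$. Following [19], for $x>0$ we write $R_\varepsilon(x)$ for $x$ rounded down to an integer power of $1+\varepsilon$, and we set $R_\varepsilon(0)=0$. In the algorithms, we assume that $1/\varepsilon$ is an integer and that $\varepsilon\le1/32$.

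All algorithms and hypotheses are deterministic. By the sparsification lemma [14], ETH implies that 3SAT with $t$ clauses cannot be solved in time $2^{o(t)}$. We use the almost-linear version of Håstad's theorem [12], due to Moshkovitz and Raz.

**Lemma 1** ([16]). *For every fixed $\theta>0$, a polynomial-time reduction maps a 3SAT formula with $t$ clauses to a system of $t^{1+o(1)}$ linear equations modulo 2, each involving at most three variables. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\theta$ of the equations. Otherwise, no assignment satisfies more than a fraction $1/2+\theta$.*

We use Gap-ETH [9, 15] in its bounded-occurrence form, which follows from the linear-size reduction of [17]. It asserts that there are constants $\alpha,\xi>0$ and an integer $D$ with the following property. Consider 3SAT formulas with $m$ clauses in which each variable occurs at most $D$ times. No algorithm with running time $O(2^{\alpha m})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\xi m$ clauses.

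## 3. Hardness of approximation

Consider a formula with $m$ clauses, each with at most three literals on distinct variables. It has $p\le3m$ variables. Each variable $x$ is given a *reward* $\lambda_x$, which is a positive multiple of $1/2$. Let $\Lambda$ be an integer upper bound on the rewards.

A *partial assignment* makes each variable true, false or free. It satisfies a clause if the clause contains a true literal or a free variable. Its *score* is the number of satisfied clauses plus the sum of the rewards of the variables that are not free. Let $\mathrm{val}$ be the maximum score.

**Lemma 2.** *Let $B\ge2$ be even, and let $k,\ell$ be positive integers with $k\ell\ge m$. In time $(m\Lambda)^{O(1)}B^{O(k+\ell)}$, one can construct an instance of GPKP, written in unary and with contrast at most $\Lambda B^k$, such that*
$$\mathrm{val}\le\mathrm{OPT}\le\mathrm{val}+121m/B.$$
*The same bounds hold if gaps are forbidden. They also hold if the knapsack is extended by positions of attention zero.*

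*Proof.* Let $M=\Lambda B^{k+1}$. Assign distinct pairs $(a,c)\in\{1,\dots,k\}\times\{1,\dots,\ell\}$ to the clauses. For a clause $C$ with pair $(a,c)$, define
$$g_C=B^a,\qquad v_C=\frac{1}{MB^{c}},\qquad b_C=MB^{c-a},\qquad s_C=B^{k+2\ell-a-2c}.$$
The numbers $b_C$ and $s_C$ are positive integers, and $b_Cv_Cg_C=1$. Create $b_C$ *items of clause $C$*, each with value $v_C$ and size $s_C$.

A *comb* of $C$ is an interval of length $b_Cs_C$. Its *teeth* are the positions at offsets $0,s_C,\dots,(b_C-1)s_C$, and they have attention $g_C$. Thus the items of $C$ can fill a comb of $C$ and gain exactly 1.

Let $Z=mMB^{k+2\ell}$, so that any $m$ combs have total length at most $Z$. The knapsack consists of one block of length $2Z+3$ for each variable. Measured from its start, the block of $x$ contains:

- two *anchors*, at positions $0$ and $Z+1$, each with attention $\lambda_xB^{k+1}$;
- disjoint combs inside $[1,Z+1)$, one for each clause containing $\neg x$;
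- disjoint combs inside $[Z+2,2Z+2)$, one for each clause containing $x$.

Every position that is neither an anchor nor a tooth has attention zero.

Create $p$ *blockers*, each with size $Z+2$ and value $B^{-k-1}$. A blocker at the first anchor of $x$ covers the second anchor and the combs for $\neg x$. A blocker at the second anchor covers the combs for $x$. In either case it gains $\lambda_x$, stays inside the block, and meets no other comb.

Finally, create $L$ *fillers*, each with size 1 and value $1/(LMB)$. They can close all gaps of any solution, so forbidding gaps does not change the optimum. The bounds on the contrast and on the construction time follow from the definitions.

*Lower bound.* Take a partial assignment. Put a blocker at the first anchor of each true variable and at the second anchor of each false variable. Every satisfied clause has an uncovered comb, which we fill with its items. The total gain equals the score.

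*Upper bound.* Take any solution. At most one anchor of each block is the position of a blocker. Make $x$ true if this is the first anchor, false if it is the second, and free if there is none.

The blockers at anchors gain exactly the rewards of this partial assignment. The items of a clause $C$ gain at most 1 in total from teeth of combs of $C$. They gain nothing there if $C$ is not satisfied, since all these combs are then covered. It remains to show that all other gains add up to at most $121m/B$.

Attention never exceeds $M$, so the fillers gain at most $1/B$ in total. The blockers that are not at anchors gain at most $3m/B$ in total.

Call a clause item *exceptional* if it starts at an anchor, or if it is the last clause item starting at a tooth of some comb. There are at most $6m+3m$ exceptional items. Each has value at most $1/(MB)$, so together they gain at most $9m/B$.

Now take distinct clauses $C$ and $C'$, with pairs $(a,c)$ and $(a+i,c+j)$, and fix a comb of $C'$. The non-exceptional items of $C$ that start at its teeth lie entirely inside it. Their number is limited by the supply of items, by the number of teeth, and by the length of the comb. Hence they gain at most
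$$v_C\,g_{C'}\min\Big\{b_C,\ b_{C'},\ \frac{b_{C'}s_{C'}}{s_C}\Big\}=\min\{B^{i},\ B^{j},\ B^{-i-j}\}.$$
The three exponents sum to zero and are not all zero, so the smallest is $-r$ for some $r\ge1$. For a given $r$, the possible pairs $(i,j)$ are the $9r$ lattice points on the boundary of the triangle with vertices $(-r,-r)$, $(2r,-r)$ and $(-r,2r)$. Each clause has at most three combs, so these gains add up to at most
$$3m\sum_{r\ge1}9rB^{-r}=\frac{27mB}{(B-1)^2}\le\frac{108m}{B}.$$
The four contributions sum to at most $121m/B$. The upper bound did not use the capacity, so it also holds for an extended knapsack. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $\theta=\eta$, and let $E$ be the number of equations. Replace each equation on $r\le3$ variables by the $2^{r-1}$ clauses that exclude its violating assignments. This gives $m\le4E$ clauses. If $x$ occurs in $d_x$ equations, set $\lambda_x=d_x/2$. Let $\Lambda=m$ and $J=m+\sum_x\lambda_x$, so that $J\le11E/2$.

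A partial assignment fails exactly one clause of an equation if all the variables of the equation are assigned and the equation is violated. Otherwise it fails none. Assigning the better of the two truth values to a free variable $x$ therefore loses at most $d_x/2$ clauses, and it earns $\lambda_x$. Thus some complete assignment has maximum score, and $\mathrm{val}$ is $J$ minus the least number of violated equations.

Apply Lemma 2 with $k=\ell=\lceil\sqrt m\rceil$ and an even constant $B\ge484/\eta$. If the original formula is unsatisfiable, then $\mathrm{OPT}\le J-E/2+2\eta E$. If it is satisfiable, a $(10/11+\eta)$-approximation gains at least
$$J-\eta E-\Big(\frac1{11}-\eta\Big)J\ \ge\ J-\frac E2+\frac92\eta E.$$
So the algorithm decides satisfiability. Since $\log N=O(\sqrt m)$ and $m\le t^{1+o(1)}$, the total time is $2^{O(m^{1-\eta/2})}+t^{O(1)}=2^{o(t)}$. This contradicts ETH. ∎

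*Proof of Theorem 3.* Take a formula as in Gap-ETH. Let $\lambda_x$ be the number of occurrences of $x$, let $\Lambda=D$, and let $J=m+\sum_x\lambda_x\le4m$. Assigning a free variable never lowers the score, so $\mathrm{val}$ is $J$ minus the least number of violated clauses.

Fix an even $B\ge242/\xi$. Lemma 2 gives $\mathrm{OPT}\ge J$ in the satisfiable case and $\mathrm{OPT}\le J-\xi m/2$ in the other case. With $\varepsilon_0=\xi/9$, a $(1-\varepsilon_0)$-approximation distinguishes them. Below, the hidden constants depend only on $\xi$ and $D$.

(a) Take $k=\ell=\lceil\sqrt m\rceil$. The construction takes time $2^{O(\sqrt m)}$, and $N^{\gamma\log N}=2^{O(\gamma m)}$. For small $\gamma$, this contradicts Gap-ETH.

(b) Take $k=\lfloor\log_B(\Gamma/D)\rfloor$ and $\ell=\lceil m/k\rceil$. The contrast is at most $\Gamma$. For large fixed $\Gamma$ and all large $m$, both $N$ and the construction time are $2^{O(m/\log\Gamma)}$, which is at most $2^{\alpha m}$. Again $N^{\gamma\log\Gamma}=2^{O(\gamma m)}$, a contradiction for small $\gamma$.

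(c) Start from the instance of (b). Append $\sum_i s_i$ positions of attention zero, and let OPT be the optimum of this extended instance. Then replace $g$ by $1+g/M$, whose values lie in $[1,2]$.

In any solution, we can keep the items that start in the original part and pack all other items after them. Hence the new optimum is $V+\mathrm{OPT}/M$, where $V=\sum_iv_i\le m$. In the satisfiable case, it is at least the threshold $V+J/M$, which is at most $5m$. In the other case, it is at least $\xi m/(2M)$ below this threshold.

Accuracy $\varepsilon=\xi/(11M)$ therefore distinguishes the two cases, and this $\varepsilon$ does not depend on $m$. A scheme with running time $f(\varepsilon)N^c$ would take time $2^{O(cm/\log\Gamma)}$ for large $m$. For large $\Gamma$, this contradicts Gap-ETH. ∎

## 4. Dynamic programming algorithm

We will represent packings as paths and record the gain of each of $K$ kinds of items. Rounding each coordinate separately, as is done for approximate Pareto sets [18], gives a table of size $(n/\varepsilon)^{O(K)}$. To match the lower bounds, we need $2^{O(K)}$ for fixed $\varepsilon$.

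We split paths into halves recursively, as in the recursive greedy algorithm of Chekuri and Pál [7], and describe target vectors at several scales, as in chaining arguments. Deeper levels use finer grids, but their vectors have smaller norm, so few grid points are needed. Bamas et al. [3] give a different way to add constraints to dynamic programs, based on randomized rounding.

**Lemma 3.** *Consider an acyclic digraph, possibly with parallel arcs, with two distinguished vertices $s$ and $t$. Each arc $e$ has a load $\mu(e)\in\mathbb Q^K_{\ge0}$, and the load $\mu(Q)$ of a path $Q$ is the sum of the loads of its arcs. In time $2^{O(K/\varepsilon)}$ times a fixed polynomial in the input length, one can compute a list of $s$–$t$ paths with the following property. For every $s$–$t$ path $Q$ with $\|\mu(Q)\|_1\le K$, some listed path $Q'$ satisfies $\|\mu(Q')-\mu(Q)\|_1\le\varepsilon K$.*

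*Proof.* Let $V$ be the vertex set and let $\delta=(\varepsilon/6)^2$. Let $H$ be the least integer such that $u=K2^{-H}\le\delta/|V|$. Delete the arcs with $\|\mu(e)\|_1>K$, and round every coordinate of every load down to a multiple of $u$. The rounding changes the load of any path by at most $\delta K$ in the $\ell_1$ norm.

Subdivide each arc of non-zero load into at most $2^H$ *unit arcs*, each carrying $u$ in a single coordinate. Since $2^H\le2K|V|/\delta$, the size of the graph is polynomial in the input length and $1/\varepsilon$. Until the last step, $\mu$ denotes the rounded loads. We allow empty paths.

For $0\le d\le H$, let $\delta_d=\delta(3/4)^d$ and
$$Z_d=\{z\in\delta_d\mathbb Z_{\ge0}^K:\ \|z\|_1\le K2^{-d}\}.$$
Define sets of *targets* by $W_0=Z_0$ and $W_d=\{w-z:\ w\in W_{d-1},\ z\in Z_d\}$.

Put $t_d=\lfloor(K/\delta)(2/3)^d\rfloor$. Then
$$|Z_d|=\binom{K+t_d}{K}=\sum_{i\ge0}\binom Ki\binom{t_d}i\le\sum_{i\ge0}\frac{(Kt_d)^i}{(i!)^2}\le e^{2\sqrt{Kt_d}}.$$
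The exponents are bounded by a geometric series, so $|W_d|\le\prod_{i\le d}|Z_i|=2^{O(K/\varepsilon)}$.

*The recurrence.* We fill a table with an entry $A(d,j,p,q,w)$ for every $0\le d\le H$, every $0\le j\le2^{H-d}$, all vertices $p,q$, and every $w\in W_d$. An entry is either undefined or a $p$–$q$ path with exactly $j$ unit arcs.

For $d=H$, we have $j\le1$, so there are at most $K$ possible loads. Reachability tests find a path whose load is closest to $w$ in the Euclidean norm, if a path exists. For $d<H$, the entry is a path with load closest to $w$ among the concatenations
$$A(d+1,\lfloor j/2\rfloor,p,r,w-z)\ \circ\ A(d+1,\lceil j/2\rceil,r,q,w-z').$$
Here $r$ ranges over the vertices, $z$ and $z'$ range over $Z_{d+1}$, and both entries must be defined. The list consists of all defined entries $A(0,j,s,t,w)$. The running time is as stated.

*The error.* Let $E_H=0$ and $E_d=2E_{d+1}+4\delta_{d+1}K2^{-d-1}$. We claim that, if $Q$ is a $p$–$q$ path with $j\le2^{H-d}$ unit arcs and $w\in W_d$, then $A=A(d,j,p,q,w)$ is defined and
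$$\|\mu(A)-w\|_2^2\le\|\mu(Q)-w\|_2^2+E_d.\tag{1}$$

This holds for $d=H$. For $d<H$, split $Q$ into two parts with $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ unit arcs. We replace the parts by table entries, one after the other.

Let $y$ be the load of the part being replaced, and let $b$ be the current load of the other part. Round each coordinate of $b$ down to a multiple of $\delta_{d+1}$, obtaining $z\in Z_{d+1}$. Replace the part by the entry of level $d+1$ with the same endpoints, the same number of unit arcs, and target $w'=w-z$. If $x$ is the load of this entry, then
$$\|x+b-w\|_2^2-\|y+b-w\|_2^2=\big(\|x-w'\|_2^2-\|y-w'\|_2^2\big)+2\langle b-z,\ x-y\rangle.$$
By induction, the term in parentheses is at most $E_{d+1}$. The vectors $x$ and $y$ are non-negative, and the coordinates of $b-z$ lie in $[0,\delta_{d+1}]$. So the last term is at most $2\delta_{d+1}\|x\|_1\le2\delta_{d+1}K2^{-d-1}$.

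The two replacements thus increase the squared distance to $w$ by at most $E_d$. They produce a concatenation considered by the recurrence, which proves (1).

*The list.* Unrolling the definition gives $E_0=2K\sum_{d=1}^H\delta_d\le6\delta K$. Let $Q$ be as in the statement. It has $j\le2^H$ unit arcs. Round $\mu(Q)$ down to $w\in Z_0$, and let $Q'=A(0,j,s,t,w)$. We have $\|\mu(Q)-w\|_2^2\le\delta K$, and (1) gives $\|\mu(Q')-w\|_2^2\le7\delta K$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\mu(Q')-\mu(Q)\|_1\le(1+\sqrt7)\sqrt\delta\,K.$$
Restoring the original loads adds at most $2\delta K$. The total is at most $6\sqrt\delta\,K=\varepsilon K$. ∎

## 5. PTAS for bounded contrast

First apply $R_\varepsilon$ to all item values and to all values of $g$. This loses a factor of at most $(1+\varepsilon)^2$ and leaves $O(\kappa/\varepsilon)$ distinct positive attention values. In this section, OPT refers to the rounded instance. By trying $O(\log n)$ candidates, we may assume that we know a number $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

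The algorithm reserves space first and chooses the items afterwards. A *slot of type* $(v,a,s)$ is an interval $[h,h+s)\subseteq[0,L)$ with $g(h)=a$, labeled with the value $v$. A *layout* $X$ is a set of pairwise disjoint slots. Its *nominal gain* $\nu(X)$ is the sum of $va$ over its slots.

To *fill* a layout, we compute a maximum-weight matching between items and slots. Item $i$ can be matched to a slot of type $(v,a,s)$ if $s_i\le s$, and the pair has weight $v_ia$. Placing each matched item at the start of its slot gives a solution whose gain is the weight of the matching.

### 5.1. Few types

A *class* is a pair $(v,a)$ formed by an item value and an attention value with $\varepsilon U/n\le va\le U$. The number of classes is
$$K_0=O(\kappa\,\varepsilon^{-2}\log(n/\varepsilon)).$$
We show that the number of sizes needed in each class depends only on $\varepsilon$. The proof uses the guessing method of Chekuri and Khanna [6], together with a grouping by rank in the spirit of [11].

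**Lemma 4.** *In time $2^{O(K_0)}(N/\varepsilon)^{O(1)}$, one can list at most $2^{4K_0}$ sets of types, each of size $O(K_0\,\varepsilon^{-1}\log(1/\varepsilon))$. For one listed set $T$, there is a layout $X^*$ with at most $n$ slots, all of types in $T$, such that:*

*(a) $\mathrm{OPT}-4\varepsilon U\le\nu(X^*)\le U$;*

*(b) if a layout $X$ has no more slots of each type than $X^*$, then filling $X$ gains at least $\nu(X)/(1+\varepsilon)^2$.*

*Proof.* Take an optimal solution and remove the items that gain less than $\varepsilon U/n$. This loses at most $\varepsilon U$. Call the result $S^*$. Each $i\in S^*$ belongs to the class $(v_i,g(h_i))$.

For a class $(v,a)$, let $n(v,a)$ be the number of items of value $v$ in $S^*$ whose attention is *at least* $a$. Attention values are powers of $1+\varepsilon$, so
$$\sum_{(v,a)}va\,n(v,a)\le\sum_{i\in S^*}G_i\sum_{j\ge0}(1+\varepsilon)^{-j}\le\frac{2U}\varepsilon.$$
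Define
$$k_{v,a}=\Big\lceil\frac{\varepsilon K_0\,va\,n(v,a)}U\Big\rceil,\qquad\hat n(v,a)=\frac{k_{v,a}\,U}{\varepsilon K_0\,va}.$$
Then $\hat n(v,a)\ge n(v,a)$ and $\sum k_{v,a}\le3K_0$. Consequently, $\sum va\,\hat n(v,a)\le3U/\varepsilon$. At most $2^{4K_0}$ non-negative integer vectors indexed by the classes have sum at most $3K_0$, and we enumerate them all.

For each value $v$, sort all items of value $v$ in the instance by non-decreasing size. The *rank* $r_i$ of an item is its index in this order, starting from 1. Let $s(v,r)$ be the size of the item of rank $r$.

Each enumerated vector defines numbers $\hat n(v,a)$ by the formula above. Its set $T$ consists of the types $(v,a,s(v,\lceil\rho\rceil))$ such that $(v,a)$ is a class, $\rho\ge1$ is a power of $1+\varepsilon$, the rank $\lceil\rho\rceil$ exists, and
$$\frac{\varepsilon^2\hat n(v,a)}{1+\varepsilon}\le\rho\le\frac{\hat n(v,a)}\varepsilon.$$
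Each class contributes $O(\varepsilon^{-1}\log(1/\varepsilon))$ types.

Consider the vector that comes from $S^*$. From each class $(v,a)$, remove the items of $S^*$ with rank at most $\varepsilon^2\hat n(v,a)$. There are at most $\varepsilon^2\hat n(v,a)$ of them, so the total loss is at most $3\varepsilon U$. For each remaining item $i$, of class $(v,a)$, put
$$\rho_i=R_\varepsilon\big(\min\{r_i,\ \hat n(v,a)/\varepsilon\}\big).$$
Since $\hat n(v,a)\ge n(v,a)\ge1$, we have $1\le\rho_i\le r_i$. Replace $i$ by a slot of type $(v,a,s(v,\lceil\rho_i\rceil))$ at position $h_i$. This type belongs to $T$, and the slot is no longer than the item. These slots form a layout $X^*$ that satisfies (a).

For (b), join the slot that replaced $i$ to all items of value $v_i$ and rank at most $\lceil\rho_i\rceil$. All these items fit in the slot. Fix a value $v$ and an integer $x\ge1$. If a slot of value $v$ has $\lceil\rho_i\rceil\le x$, then
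$$r_i<(1+\varepsilon)x\qquad\text{or}\qquad\hat n(v,g(h_i))<\varepsilon(1+\varepsilon)x.$$
At most $(1+\varepsilon)x$ slots satisfy the first condition. If some slots satisfy the second, let $a$ be the least attention among them. They are all counted by $n(v,a)$, and $n(v,a)\le\hat n(v,a)<\varepsilon(1+\varepsilon)x$. Hence at most $(1+\varepsilon)^2x$ slots of value $v$ have $\lceil\rho_i\rceil\le x$.

Slots of equal value have nested neighborhoods, and slots of different values have disjoint ones. It follows that every set $Y$ of slots has at least $|Y|/(1+\varepsilon)^2$ neighbors. By the fractional form of Hall's theorem, some fractional matching covers every slot of $X^*$ to the extent $(1+\varepsilon)^{-2}$.

A layout $X$ as in (b) can be identified, type by type, with a subset of $X^*$. The fractional matching restricted to this subset has weight $\nu(X)/(1+\varepsilon)^2$. The bipartite matching polytope is integral, so (b) follows. ∎

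### 5.2. Few positions

The capacity may be exponential in $N$, so we also need a short list of positions.

**Lemma 5.** *Given a set $T$ of $K$ types, one can compute a set $P\subseteq\{0,\dots,L\}$ with the following property in time $\varepsilon^{-K}(NK/\varepsilon)^{O(1)}$. For every layout $X$ with at most $n$ slots, all of types in $T$, there is a layout $X'$ whose slots start in $P$ and that has between $1-\varepsilon$ and $1$ times as many slots of each type as $X$.*

*Proof.* Let $F$ be the set of numbers $j2^e$ with integers $0\le j\le4n^2$ and $e\ge0$. For an integer $x\ge0$, let $\lceil x\rceil_F$ be the least member of $F$ that is at least $x$. Then
$$\lceil x\rceil_F\le\Big(1+\frac1{2n^2}\Big)x.$$
Indeed, either $x\le4n^2$, or we can round $x$ up to a multiple of the power $2^e$ for which $2n^2<x/2^e\le4n^2$.

Write $s_\tau$ for the size of type $\tau$. Let $P$ consist of the numbers in $[0,L]$ of the form
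$$\beta+\sum_{\tau\in T}c_\tau s_\tau+f,$$
where $\beta$ is a breakpoint, each $c_\tau$ is an integer with $0\le c_\tau<1/\varepsilon$, and $f\in F$. Only $O(n^2\log(2L))$ members of $F$ are at most $L$, which gives the running time.

For each type, number its slots in $X$ by increasing position, starting from 1. Discard those whose number is a multiple of $1/\varepsilon$. Let the remaining slots have positions $h_1<h_2<\cdots$ and sizes $\sigma_1,\sigma_2,\dots$, and let $\beta_j$ be the last breakpoint that is at most $h_j$. It suffices to find positions
$$h'_j\in P\cap[\beta_j,h_j]\qquad\text{with}\qquad h'_j\ge h'_{j-1}+\sigma_{j-1}\ \text{ for } j>1.$$
The moved slots are then disjoint, stay in the knapsack, and keep their attention.

We process the slots in order. If $j=1$ or $h'_{j-1}+\sigma_{j-1}\le\beta_j$, set $h'_j=\beta_j$. In this case, we say that $j$ starts a *run*, and we put $C_j=Y_j=f_j=0$.

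Otherwise, let $b$ be the slot that started the current run. Call a type *paid* if a discarded slot of that type lies between slots $b$ and $j$ in $X$. Let $\Delta$ be the largest size of a paid type, or zero if there is none. Among slots $b,\dots,j-1$, let $Y_j$ be the total size of those of paid types, and let $C_j$ be the total size of the others. A type stays paid during a run, so $Y_j\ge Y_{j-1}$. Define
$$f_j=\lceil f_{j-1}+Y_j-Y_{j-1}\rceil_F,\qquad h'_j=\beta_b+C_j+f_j.$$

We check the three requirements. First,
$$h'_j-h'_{j-1}\ge(C_j+Y_j)-(C_{j-1}+Y_{j-1})=\sigma_{j-1}.$$
Since $j$ does not start a run, this also gives $h'_j>\beta_j$.

Second, induction along the run and the bound $Y_j\le n\Delta$ give
$$f_j\le\Big(1+\frac1{2n^2}\Big)^{j-b}Y_j\le\Big(1+\frac1n\Big)Y_j\le Y_j+\Delta.$$
In $X$, the interval $[h_b,h_j)$ contains slots $b,\dots,j-1$ and, if $\Delta>0$, a discarded slot of size $\Delta$. Therefore $h_j\ge\beta_b+C_j+Y_j+\Delta\ge h'_j$.

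Third, any $1/\varepsilon$ consecutive slots of one type include a discarded slot. So each unpaid type occurs fewer than $1/\varepsilon$ times among slots $b,\dots,j-1$, and $h'_j\in P$. ∎

### 5.3. The algorithm

**Lemma 6.** *GPKP has a $(1-\varepsilon)$-approximation with running time $n^{O(\kappa/\varepsilon^5)}N^{O(1)}$.*

*Proof.* For each candidate $U$ and each non-empty set $T$ listed by Lemma 4, let $K=|T|$ and compute $P$ by Lemma 5. Build a digraph on the vertex set $P\cup\{0,L\}$, with one load coordinate for each type and the following arcs:

- an arc of load zero from each vertex to the next larger one;
- for each vertex $h$ and each type $\tau=(v,a,s)\in T$ with $h+s\le L$ and $g(h)=a$, an arc from $h$ to the least vertex that is at least $h+s$. Its load is $Kva/U$ in coordinate $\tau$ and zero elsewhere.

Each path from $0$ to $L$ describes a layout. Conversely, each layout with types in $T$ and starting positions in $P$ is described by such a path. Apply Lemma 3, fill the layout of every listed path, and return the best solution found.

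For the analysis, take the right $U$ and $T$. Apply Lemma 5 to $X^*$, obtaining a layout $X'$ with $\mathrm{OPT}-5\varepsilon U\le\nu(X')\le U$. The load of its path has $\ell_1$ norm at most $K$. Write $\#_\tau(X)$ for the number of slots of type $\tau$ in $X$. By Lemma 3, some listed layout $X''$ satisfies
$$\sum_{\tau=(v,a,s)\in T}va\,\big|\#_\tau(X'')-\#_\tau(X')\big|\le\varepsilon U.$$

Select $\min\{\#_\tau(X''),\#_\tau(X')\}$ slots of each type $\tau$ from $X''$. The selected layout has nominal gain at least $\mathrm{OPT}-6\varepsilon U$, and Lemma 4(b) applies to it. Hence filling $X''$ gains at least $(1-12\varepsilon)\mathrm{OPT}/(1+\varepsilon)^2$. Including the initial rounding, the ratio is at least $1-16\varepsilon$.

The running time is $2^{O(K_0\varepsilon^{-2}\log(1/\varepsilon))}N^{O(1)}$, which is $n^{O(\kappa/\varepsilon^5)}N^{O(1)}$. Replacing $\varepsilon$ by $\varepsilon/16$ completes the proof. ∎

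Lemma 6 also holds for any number of knapsacks, each with its own attention function, with $\kappa$ counted over all the functions together. Concatenate the knapsacks, treat their boundaries as breakpoints, and forbid slots that cross a boundary. Lemma 5 moves a slot only toward the start of its own step, so the proofs are unchanged. The case $g\equiv1$ is the Multiple Knapsack Problem, whose PTAS is due to Chekuri and Khanna [6].

## 6. QPTAS

We return to a single knapsack and to the original, unrounded instance. We separate the attention values into bands by the shifting technique [13]. Although $g$ is arbitrary, some near-optimal solution visits the bands in increasing order. This lets us combine them with a minimum-fullness recurrence like that of [19].

**Lemma 7.** *GPKP has a $(1-\varepsilon)$-approximation with running time $n^{O((\log n)/\varepsilon^7)}N^{O(1)}$.*

*Proof.* Let $u=\varepsilon G_{\max}/n$. Remove from an optimal solution the items that gain less than $u$, losing at most $\varepsilon\,\mathrm{OPT}$.

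Define the non-decreasing function $\bar g(h)=\max_{h'\le h}g(h')$. A remaining item $i$ fits by itself at every position $h'\le h_i$, so $v_i\bar g(h_i)\le G_{\max}$. Therefore
$$\frac\varepsilon n\cdot\frac{G_{\max}}{v_i}\le g(h_i)\le\bar g(h_i)\le\frac{G_{\max}}{v_i}.\tag{2}$$

Let $\ell=\lceil\log(n/\varepsilon)\rceil$. Each offset $o\in\{0,\dots,1/\varepsilon-1\}$ partitions the positive reals into the *bands*
$$\big[\,2^{\ell(o+b/\varepsilon)},\ 2^{\ell(o+(b+1)/\varepsilon)}\,\big),\qquad b\in\mathbb Z.$$
By (2), the interval $(g(h_i),\,G_{\max}/v_i]$ contains at most one power of $2^\ell$. Thus its endpoints lie in different bands for at most one offset. For some offset, removing all items for which this happens loses at most $\varepsilon\,\mathrm{OPT}$. The algorithm tries every offset, and we analyze this one.

Number the bands that contain some ratio $G_{\max}/v_i$ as $1,\dots,k$ in increasing order, where $k\le n$. Let $I_b$ be the set of items whose ratio lies in band $b$. Let $g_b(h)=g(h)$ if $g(h)$ lies in band $b$, and let $g_b(h)=0$ otherwise. Each $g_b$ has $\kappa\le\ell/\varepsilon=O(\varepsilon^{-2}\log n)$.

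By (2), each remaining packed item $i\in I_b$ has both $g(h_i)$ and $\bar g(h_i)$ in band $b$. Since $\bar g$ is non-decreasing, the packed items appear in order of their bands. So there are integers $0=x_0\le x_1\le\dots\le x_k\le L$ such that the packed items of $I_b$ lie in $[x_{b-1},x_b)$. If $F_b$ is their total gain under $g_b$, then $\sum_bF_b\ge(1-2\varepsilon)\mathrm{OPT}$.

We now define a procedure $\mathrm{Next}(b,x,j)$ that looks for an early end position for band $b$. It returns $x$ if $j=0$ or $x=\infty$. Otherwise, say that an integer $y\in[x,L]$ *succeeds* if the algorithm of Lemma 6, run on items $I_b$ and attention $g_b$ in $[x,y)$, gains at least $(1-\varepsilon)ju$. The value $y=x$ fails. If $L$ also fails, return $\infty$. Otherwise, use binary search, keeping a failing lower end and a succeeding upper end, and return a succeeding $y$ such that $y-1$ fails.

Success need not be monotone in $y$. However, if gain $ju$ is attainable in $[x,y^*)$, then every $y\ge y^*$ succeeds. In that case, $\mathrm{Next}(b,x,j)\le y^*$.

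For $0\le b\le k$ and $0\le j\le n^2/\varepsilon$, compute
$$\Phi(b,j)=\begin{cases}0,&\text{if } b=0\text{ and } j=0,\\ \infty,&\text{if } b=0\text{ and } j>0,\\ \min_{0\le j'\le j}\mathrm{Next}\big(b,\ \Phi(b-1,j-j'),\ j'\big),&\text{otherwise.}\end{cases}$$
The sets $I_b$ are disjoint. Hence each finite entry $\Phi(b,j)$ comes with a feasible solution inside $[0,\Phi(b,j))$ that gains at least $(1-\varepsilon)ju$. We return the solution for the largest $j$ such that $\Phi(k,j)$ is finite.

Put $j_b=\lfloor F_b/u\rfloor$, and note that $\sum_bj_b\le\mathrm{OPT}/u\le n^2/\varepsilon$. By induction on $b$, the property of $\mathrm{Next}$ gives $\Phi(b,j_1+\dots+j_b)\le x_b$. The returned solution therefore gains at least
$$(1-\varepsilon)\Big(\sum_bF_b-nu\Big)\ge(1-\varepsilon)(1-3\varepsilon)\mathrm{OPT}\ge(1-4\varepsilon)\mathrm{OPT}.$$
The algorithm makes $(N/\varepsilon)^{O(1)}$ calls to Lemma 6, each with $\kappa=O(\varepsilon^{-2}\log n)$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

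*Proof of Theorem 1.* Use Lemma 6 if $\kappa\le\log n$, and Lemma 7 otherwise. ∎

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[2] A. Aouad and D. Segev. An approximate dynamic programming approach for the incremental knapsack problem. *Operations Research*, 71(4), 2023.

[3] E. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

[4] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48(5):1069–1090, 2001.

[5] M. Braverman, Y. K. Ko, and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis. In *Proc. SODA*, 2015.

[6] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35(3):713–728, 2005.

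[7] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proc. FOCS*, 2005.

[8] M. R. C. da Silva, L. L. C. Pedrosa, and R. C. S. Schouery. The Location-Dependent Knapsack Problem. arXiv:2611.35220, 2026.

[9] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[10] Y. Faenza, D. Segev, and L. Zhang. Approximation algorithms for the generalized incremental knapsack problem. *Mathematical Programming*, 198:27–83, 2023.

[11] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[12] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[13] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

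[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[15] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*, 2017.

[16] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29, 2010.

[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[18] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

[19] L. L. C. Pedrosa, M. R. C. da Silva, and R. C. S. Schouery. Positional Knapsack Problem: NP-hardness and approximation scheme (Brief Announcement). *Procedia Computer Science*, 223:400–402, 2023.

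[20] F. C. R. Spieksma. On the approximability of an interval scheduling problem. *Journal of Scheduling*, 2(5):215–227, 1999.
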